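# Convergence Rates of Finite Difference Stochastic Approximation under Inversion of Pattern Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a simulation is driven by discrete inputs, common random numbers leave a finite difference of width $\delta$ with a variance proportional to $1/\delta$. The Kiefer-Wolfowitz algorithm then converges at the rate $T^{-2/5}$ in the number $T$ of simulated steps. In this paper, we ask how far this variance can be lowered for a long-run average, if the two runs may be coupled in any way that keeps their laws exact and uses no knowledge of the system. For runs of length $N$ the answer is $N^{-1}+(N\delta)^{q-2}$, up to logarithms in the second term, where $q<1$ measures the memory of the system. It is attained by applying the inversion method to pattern counts instead of single inputs. The rate increases for every system that forgets geometrically. It becomes $T^{-1/2}$ when $q<2/3$, and $T^{-(4-2q)/(6-q)}$ up to logarithms otherwise.

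**1. Introduction.** Consider a system fed with independent inputs $X_1,X_2,\dots$, one per time step. The inputs take values in a finite alphabet $\mathcal A=\{1,\dots,k\}$, with probabilities $p_a(\theta)$ that depend on a parameter $\theta$ in a compact interval $\Theta$. A run of length $N$ returns the average $L_N(X)$ of the first $N$ outputs. We wish to find the minimizer $\theta^*$ of
$$J(\theta)=J_0(\theta)+\lim_{N\to\infty}E_\theta[L_N(X)],$$
where $J_0$ is a known cost and the system is a black box.

The *Kiefer-Wolfowitz* (KW) algorithm [Kiefer and Wolfowitz (1952)] takes the form
$$\theta_{n+1}=\Pi(\theta_n-\alpha h_n), \tag{1}$$
where $\Pi$ is the projection onto $\Theta$ and $h_n$ is the value, at $\theta=\theta_n$, $\delta=\delta_n$ and $N=N_n$, of
$$h=J_0'(\theta)+\frac{L_N(X^+)-L_N(X^-)}{2\delta}. \tag{2}$$
Here $X^\pm$ consists of $N$ independent inputs with law $p(\theta\pm\delta)$. We call the joint law of $X^+$ and $X^-$ a *coupling*. It has no effect on the mean of $h$, but it determines the variance. Rates are stated for the root mean square error (RMSE) of $\theta_n$, in terms of the total number $T$ of simulated steps.

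Independent runs give the rate $T^{-1/3}$. Common random numbers (CRN) give $T^{-1/2}$ when the sample performance is smooth in $\theta$ [Glasserman and Yao (1992); L'Ecuyer and Perron (1994); L'Ecuyer and Yin (1998)]. When it has jumps, the variance is proportional to $1/\delta$ and the rate is $T^{-2/5}$ [Glynn (1989); Dai (2015)]. Dai obtains this rate for inversion of a distribution with gaps, for rejection and for composition. He extends it to vectors generated one coordinate at a time, such as the inputs of the first $N$ customers of a queue.

The order $1/\delta$ also appears in the couplings used for jump processes [Anderson (2012); see also Anderson and Ma (2026)] and in the sticky coupling for time averages of diffusions [Darshan et al. (2024)]. Cao et al. (2026) prove that $T^{-2/5}$ is minimax optimal when a coupling of this order is a fixed part of the simulator.

Dai remarks that the joint law of the two runs is left open and may be used to reduce the variance. For one known system, the best choice is to invert the distribution function of $L_N$ itself [Cambanis et al. (1976)], but that function is unavailable. In this paper, we ask *how small the variance can be made by a single coupling that knows nothing about the system.*

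The usual couplings make the two runs agree at as many times as possible. A time average, however, depends essentially on how often each pattern of inputs occurs, and not on when. We therefore apply CRN to the counts of patterns, and then assemble from the counts an exactly independent sequence. We will show that the resulting variance is
$$Var[h]=O\big(N^{-1}+(N\delta)^{q-2}(\log N)^{36}\big) \tag{3}$$
simultaneously for all systems with memory exponent $q<1$, defined in Section 2. The coupling does not depend on $q$. We will also show that no coupling improves either term of (3), apart from the logarithm, and that any coupling that does not look ahead is limited to $1/(N\delta)$.

Several ingredients are classical. Successive inversion of binomial and hypergeometric laws is the idea of Komlós et al. (1975), and we use the normal approximation of Sakhanenko (1984). The law of a sequence given its transition counts goes back to Whittle (1955), and Kandel et al. (1996) show how to sample from it. Gaussian couplings for dependent sums, such as that of Berkes et al. (2014), are built for a given functional. Here one coupling must serve all functionals, and its error must involve $N\delta$ in place of $N$.

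Section 2 reduces the rate of the KW algorithm to the error of $h$. Section 3 constructs a generator $X(\theta,\xi)$ from pattern counts. Section 4 refines it for a pair of runs and proves (3). Lower bounds are given in Section 5, a queueing application in Section 6, and a summary in Section 7.

**2. Rates of convergence for the KW algorithm.** A *word* $w$ is a finite sequence of letters, $|w|$ is its length, and $p_\theta(w)$ is the product of the probabilities of its letters. A *system* is a real function $Y$ on words that vanishes at the empty word. Its output at time $t$ is $Y(X_1\cdots X_t)$. The influence of the oldest of $m$ inputs is
$$\ell_m(w_1\cdots w_m)=Y(w_1\cdots w_m)-Y(w_2\cdots w_m).$$
Every sequence $(\ell_m)$ arises from a system. For a function $\ell$ on $\mathcal A^m$ and $M\ge1$, define
$$S_\ell(X)=\sum_{t=m}^N\ell(X_{t-m+1}\cdots X_t),\qquad Q_\theta(\ell,M)=\sum_{w}\ell(w)^2\min\{1,Mp_\theta(w)\}, \tag{4}$$
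and $\|\ell\|_\theta^2=Q_\theta(\ell,1)$. Then $NL_N=\sum_{m\le N}S_{\ell_m}$.

Let $\Theta_0$ be a compact interval with $\Theta$ in its interior. We always take $[\theta-\delta,\theta+\delta]\subset\Theta_0$, and we use the following assumptions.

- (A1). $J_0$ and the $p_a$ are three times continuously differentiable on $\Theta_0$, and $p_a\ge p_*>0$ there.
- (A2). For some $q\in(0,1)$ and $C_0$, we have $\sum_w\ell_m(w)^2p_\theta(w)^q\le C_0$ for all $m$ and all $\theta\in\Theta_0$.
- (A3). $\theta^*\in\Theta$, and $K_1(\theta-\theta^*)^2\le(\theta-\theta^*)J'(\theta)\le K_2(\theta-\theta^*)^2$ on $\Theta$, with $0<K_1\le K_2$.

Assumption (A1) is in force throughout. The letters $C,c$ denote positive constants that do not depend on $N,\delta,m$ or $\ell$, and $N$ is taken sufficiently large. The subscript $\theta$ is omitted when it is clear.

We call $q$ a *memory exponent*. Assumption (A2) gives
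$$Q(\ell_m,M)\le C_0M^q,\qquad \|\ell_m\|^2\le C_0(1-p_*)^{(1-q)m}. \tag{5}$$
Conversely, if $\|\ell_m\|$ decreases geometrically, uniformly in $\theta$, then (A2) holds for some $q<1$, because $p(w)\ge p_*^m$. If $|\ell_m|\le C\rho^m$, it holds whenever $\rho^2\sum_ap_a(\theta)^q\le1$ on $\Theta_0$.

By (A1), the $i$th derivative of $E_\theta[\ell_m]$ is at most $Cm^i\|\ell_m\|_\theta$ in absolute value for $i\le3$. Since $E[L_N]=\sum_m(1-(m-1)/N)_+E[\ell_m]$, (5) shows that $J'''$ is bounded and that, under every coupling,
$$|E[h]-J'(\theta)|\le C(\delta^2+N^{-1}). \tag{6}$$

THEOREM 1. *Assume (A3). Suppose that $\delta$ and the coupling are chosen, as functions of $N$ and $\theta$, so that*
$$\big(E[(h-J'(\theta))^2]\big)^{1/2}\le r(N)=CN^{-\sigma}(\log N)^b$$
*on $\Theta$, with $0<\sigma\le1/2$ and $b\ge0$. Take $0<\alpha<1/K_2$ and $N_n=\lceil N_0\lambda^n\rceil$ with $1<\lambda<(1-\alpha K_1)^{-2}$, and use new random numbers at each iteration. Then the RMSE of $\theta_n$ is $O(r(T))$, where $T=2\sum_{i<n}N_i$.*

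PROOF. Let $e_n$ be the RMSE. By (A3), $|\theta-\alpha J'(\theta)-\theta^*|\le(1-\alpha K_1)|\theta-\theta^*|$. Minkowski's inequality therefore gives $e_{n+1}\le(1-\alpha K_1)e_n+\alpha r(N_n)$. We have $r(N_i)\le C\lambda^{(n-i)/2}r(N_n)$ for $i\le n$, and $(1-\alpha K_1)\lambda^{1/2}<1$. Iterating gives $e_n=O(r(N_n))$, and $T$ is of the same order as $N_n$. ∎

The two classical rates follow from Theorem 1. Terms of $S_\ell$ at distance $m$ or more are independent, so independent runs give $Var[h]=O(1/(N\delta^2))$ and $\sigma=1/3$. Suppose instead that each input is generated by inversion with CRN. Given either run, each letter of the other differs from it with probability $O(\delta)$. Hence $Var[h]=O(1/(N\delta))$ and $\sigma=2/5$.

**3. Inversion of pattern counts.** Set
$$\Lambda=\lceil\log^2N\rceil,\qquad D=3\Lambda,\qquad R=\lceil N/D\rceil.$$
In Sections 3 and 4, $\ell$ is an arbitrary function on $\mathcal A^m$ with $m\le\Lambda$. None of the constructions depends on it.

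*3.1. Configurations.* Take $D$ columns of $R$ cells each, indexed by $j$ modulo $D$. A *configuration* puts a letter in each cell and, for each $j$, *links* the cells of column $j$ bijectively to those of column $j+1$. Under $P_\theta$ the letters have law $p(\theta)$, the bijections are uniform, and all are independent. We will often use the fact that, given the links, any $D$ consecutive columns are crossed by $R$ disjoint paths whose letters are independent.

The links divide the cells into cycles. Start each cycle at its first cell in column 1, read the cycles in the order of these cells, and let $X$ be the first $N$ letters read. The order of reading depends only on the links. Therefore $X$ consists of independent inputs with law $p(\theta)$.

Let $\nu_j(w)$ be the number of cells in column $j$ at which the word $w$, read along the links, ends. Define $\tilde S=\sum_j\sum_w\nu_j(w)\ell(w)$.

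LEMMA 1. $E[(S_\ell(X)-\tilde S)^2]\le C\Lambda^3\|\ell\|^2$.

PROOF. The number $\zeta$ of cycles is that of a uniform permutation of $R$ points, so $E[\zeta^2]\le C\Lambda$. The two sums differ in at most $2m\zeta+D$ terms. Given the links, each such term is $\ell$ evaluated at $m$ independent letters. Apply Minkowski's inequality. ∎

*3.2. The generator.* Let $\mathcal U$ be a nonempty set of words of length at most $\Lambda-2$ that contains every factor (contiguous subword) of its members, including the empty word. Let $\mathcal F$ be the $\sigma$-field generated by the counts $\nu_j(aub)$ with $u\in\mathcal U$ and $a,b\in\mathcal A$. We reveal these counts in *steps* of two kinds.

- A *letter step* is $e=(j,a)$ with $a<k$. Its population consists of the cells of column $j$ whose letter is at least $a$. It reveals $H_e=\nu_j(a)$.
- A *word step* is $e=(j,u,a,b)$ with $u\in\mathcal U$ and $a,b<k$. Its population consists of the links from column $j$ whose first cell ends a word $a'u$ with $a'\ge a$ and whose second cell has a letter $b'\ge b$. Let $A_e$ of these links have $a'=a$, and let $B_e$ have $b'=b$. The step reveals the number $H_e=\nu_{j+1}(aub)$ that have both.

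Write $\nu_e$ for the size of the population, and put $r_a=p_a/(p_a+\dots+p_k)$. Letter steps come first, in increasing order of $a$. Word steps follow in increasing order of $|u|$, and for fixed $(j,u)$ in lexicographic order of $(a,b)$. Let $\mathcal F_{e-}$ be generated by the values revealed before $e$.

We also need a larger $\sigma$-field $\mathcal G_e$. For a letter step, it is generated by the links, the population, and the letters outside the population. For a word step, it is generated by the letters, the links outside the population, and the sets of first and second cells of the population.

LEMMA 2. *The $H_e$ generate $\mathcal F$, the numbers $\nu_e,A_e,B_e$ are $\mathcal F_{e-}$-measurable, and $\mathcal F_{e-}\subset\mathcal G_e$. Given $\mathcal G_e$, the variable $H_e$ is binomial $(\nu_e,r_a)$ in a letter step and hypergeometric $(\nu_e,A_e,B_e)$ in a word step. In particular, $H_e$ is independent of $\mathcal G_e$ given $\mathcal F_{e-}$.*

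PROOF. The statements on letter steps are immediate. For fixed $(j,u)$, the counts $\nu_{j+1}(a'ub')$ form a $k\times k$ table with row sums $\nu_j(a'u)$ and column sums $\nu_{j+1}(ub')$. These sums are known from shorter words, because $\mathcal U$ is closed under factors. The steps $(j,u,\cdot,\cdot)$ reveal the table row by row, and the sums determine the last row and column. This gives the first two assertions.

Every bijection between the first and second cells of the population yields a configuration with the same population and the same probability. Given $\mathcal G_e$, this bijection is therefore uniform, and $H_e$ is hypergeometric.

It remains to check that changing the bijection preserves the earlier counts. Consider a window of length at most $|u|+2$ that crosses a link of the population. If at most $|u|$ of its letters precede the link, they form a suffix of $u$, so the window is determined by the second cell. Otherwise it reads $a'ub'$ with $a'\ge a$ and $b'\ge b$, and it is not counted by an earlier step. ∎

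Next we describe the configuration given $\mathcal F$. A *state* is a word $au\notin\mathcal U$ with $u\in\mathcal U$. Every sufficiently long word has exactly one state as a suffix, namely its shortest suffix outside $\mathcal U$. Form a directed graph with vertices $v=(j,s)$, where $s$ is a state. For each letter $b$, draw an arc $f=(j,s,b)$ from $(j,s)$ to $(j+1,s')$, where $s'$ is the state that is a suffix of $sb$.

The numbers $\nu(f)=\nu_{j+1}(sb)$ form a circulation: the inflow and the outflow at $v$ both equal $\nu(v)=\nu_j(s)$. They generate $\mathcal F$, since for $u\in\mathcal U$ the state at the end of a word $\cdots au$ has $au$ as a suffix.

Let $\nu$ now be any nonnegative integer circulation. Take $\nu(f)$ copies of each arc $f=(j,s,b)$, each carrying the letter $b$. A *matching* of $\nu$ links the entering copies bijectively to the leaving copies at each vertex. In a *random matching* these bijections are uniform and independent.

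LEMMA 3. *In every matching, the word read up to a copy that enters $(j,s)$ ends with $s$. Given $\mathcal F$, the configuration is distributed as a random matching of $\nu$ whose copies are placed in the cells of their columns in uniformly random order.*

PROOF. Along a path with states $s_0,s_1,\dots$ and letters $b_1,b_2,\dots$, the state $s_i$ is a suffix of $s_0b_1\cdots b_i$. Starting the path at least $|s_i|$ steps back proves the first assertion.

Thus a configuration with counts $\nu$ is the same thing as an assignment of arcs to cells, with multiplicities $\nu$, together with a bijection at each vertex. All these configurations have the same letter counts, and hence the same probability. ∎

Lemmas 2 and 3 show that the following procedure returns independent inputs with law exactly $p(\theta)$.

*Pattern inversion:*

1. For each step $e$ in order, take a uniform random number $\xi_e$. Set $H_e=F_e^{-1}(\xi_e)$, where $F_e$ is the distribution function in Lemma 2.
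2. Draw a random matching of the resulting circulation.
3. Place its copies in the cells and read $X$.

Steps with an empty population can be skipped. The populations for each value of $|u|$ have total size $O(N)$, so the number of arithmetic operations is $O(N\Lambda)$. CRN means that the same $\xi_e$ are used for all $\theta$.

*3.3. Gaussian approximation.* Let $Z_e=\Phi^{-1}(\xi_e)$, where $\Phi$ is the standard normal distribution function, and let $\epsilon_e=H_e-E[H_e\mid\mathcal F_{e-}]$. Put $p(e)=1$ for a letter step and $p(e)=p(u)$ for a word step. Define, in these two cases respectively,
$$\tau_e^2=E[\nu_e]\,r_a(1-r_a),\qquad \tau_e^2=E[\nu_e]\,r_a(1-r_a)r_b(1-r_b).$$
Then $\tau_e$ is $\sqrt{Rp(e)}$ times a bounded function of $\theta$ with a bounded derivative.

We use three known facts.

- A hypergeometric variable with population size $n$ is distributed as a sum of at most $n$ independent Bernoulli variables [Vatutin and Mikhailov (1982)].
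- A centered sum $W$ of at most $n$ independent Bernoulli variables can be coupled with a centered normal variable $W'$ of the same variance so that $E[e^{c|W-W'|}]\le1+n$, with $c$ an absolute constant. This is a special case of the theorem of Sakhanenko (1984).
- Among all couplings, inversion with a common random number minimizes the expectation of any convex function of $W-W'$ [Cambanis et al. (1976)].

LEMMA 4. *For every step $e$ and every $t\ge0$,*
$$P(|\epsilon_e-\tau_eZ_e|>t)\le CNe^{-ct},\qquad E[(\epsilon_e-\tau_eZ_e)^2]\le C\Lambda\min\{1,Rp(e)\}. \tag{7}$$

PROOF. Let $\hat\tau_e^2$ be the variance of $H_e$ given $\mathcal F_{e-}$. The three facts give $E[\exp(c|\epsilon_e-\hat\tau_eZ_e|)]\le1+R$. For a word step, $\hat\tau_e=0$ if $\nu_e\le1$, and otherwise
$$\hat\tau_e^2=\frac{A_e(\nu_e-A_e)B_e(\nu_e-B_e)}{\nu_e^2(\nu_e-1)}.$$
The function $\sqrt{x(1-x)}$ differs from its value at $r_a$ by at most $C|x-r_a|$. Hence
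$$|\hat\tau_e-\tau_e|\le C\Big(1+\big|\sqrt{\nu_e}-\sqrt{E[\nu_e]}\big|+\frac{|A_e-r_a\nu_e|+|B_e-r_b\nu_e|}{\sqrt{\nu_e}}\Big),$$
with the convention $0/0=0$. For a letter step the last fraction is absent.

The variable $\nu_e$ is binomial. Given $\nu_e$, so are $A_e$ and $B_e$, with success probabilities $r_a$ and $r_b$. By Bernstein's inequality each term above exceeds $t$ with probability at most $Ce^{-ct^2}$. Thus $(\hat\tau_e-\tau_e)Z_e$ has an exponential tail, and the first bound follows.

Integrating it shows that the second moment is at most $C\Lambda$. It is also at most $2E[\hat\tau_e^2]+2\tau_e^2\le4Rp(e)$. ∎

For a word $u$ and long words $x,y$, let $\gamma_u(x,y)$ be the sum of $\ell$ over those windows of $xuy$ that contain the last letter of $x$ and the first letter of $y$. It vanishes if $|u|>m-2$. Let $g_u^2=E[\gamma_u(x,y)^2]$, where $x$ and $y$ consist of independent inputs. For every $M\ge1$,
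$$\sum_{\text{all }u}g_u^2\min\{1,Mp(u)\}\le m^3Q(\ell,M). \tag{8}$$
Indeed, the Cauchy-Schwarz inequality gives $g_u^2\le m\sum\ell(w)^2p(w)/p(u)$, summed over the occurrences of $u$ in the interior of words $w\in\mathcal A^m$. Each $w$ has at most $m^2$ interior occurrences of words, and
$$\frac{p(w)}{p(u)}\min\{1,Mp(u)\}\le\min\{1,Mp(w)\}.$$

LEMMA 5. *There are deterministic coefficients $\beta_e(\theta)$ such that $G(\theta)=\sum_e\beta_e\tau_eZ_e$ satisfies*
$$E\big[(E[\tilde S\mid\mathcal F]-E[\tilde S]-G(\theta))^2\big]\le C\Lambda^2\Big(m^2\|\ell\|^2+\sum_{u\in\mathcal U}g_u^2\min\{1,Np(u)\}\Big), \tag{9}$$
$$E[G'(\theta)^2]\le Cm^5N\|\ell\|^2. \tag{10}$$

PROOF. Write $E[\tilde S\mid\mathcal F]-E[\tilde S]=\sum_ed_e$, where $d_e$ is the martingale increment at step $e$.

Consider first a word step. Let $x_iu$ be the word read up to a first cell $i$ of the population, and let $y_o$ be the word read from a second cell $o$ onward. We keep only the letters on which $\gamma_u$ depends, so these words are $\mathcal G_e$-measurable. As in the proof of Lemma 2, $\tilde S$ is a $\mathcal G_e$-measurable quantity plus the sum of $\gamma_u(x_i,y_o)$ over the links $(i,o)$ of the population.

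Give $i$ the label 1 if $x_i$ ends with $a$, and the label 0 if it ends with a larger letter. Label $o$ in the same way by comparing the first letter of $y_o$ with $b$. This divides the pairs $(i,o)$ into blocks $11,10,01,00$, which contain respectively
$$H_e,\qquad A_e-H_e,\qquad B_e-H_e,\qquad \nu_e-A_e-B_e+H_e$$
links. Given $\mathcal G_e$ and $H_e$, all pairs in one block are equally likely to be linked. Therefore
$$E[\tilde S\mid\mathcal G_e,H_e]=E[\tilde S\mid\mathcal G_e]+\hat\beta_e\epsilon_e,\qquad \hat\beta_e=\hat\gamma_{11}-\hat\gamma_{10}-\hat\gamma_{01}+\hat\gamma_{00}, \tag{11}$$
where each $\hat\gamma$ is the average of $\gamma_u(x_i,y_o)$ over all pairs in a block.

Define $\beta_e$ by the same combination of the four conditional means of $\gamma_u(x,y)$ for independent inputs, and put $g_e=g_u$. If a block is empty, then $\epsilon_e=0$ and we set $\hat\beta_e=\beta_e$.

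Given all links, the population and the labels, the words $x_i$ and $y_o$ form four independent samples from the corresponding conditional laws. An average over the pairs from two independent samples has variance at most the second moment of one term divided by the smaller sample size. Each of the four sample sizes is at least $\hat\tau_e^2$, and $P(\nu_e>0)\le Rp(e)$. Hence
$$E[(\hat\beta_e-\beta_e)^2\hat\tau_e^2]\le Cg_e^2\min\{1,Rp(e)\}. \tag{12}$$

For a letter step, let $\gamma(x,z,y)$ be the sum of $\ell$ over the $m$ windows of $xzy$ that contain the letter $z$. The first identity in (11) holds with $\hat\beta_e$ equal to the average, over the population, of
$$\gamma(x_i,a,y_i)-E_z[\gamma(x_i,z,y_i)\mid z>a].$$
These $\nu_e$ terms are independent and identically distributed. Let $\beta_e$ be their mean. Since $\hat\tau_e^2\le\nu_e$, (12) holds with $g_e=m\|\ell\|$.

In both cases $|\beta_e|\le Cg_e$. The conditional independence in Lemma 2 and (11) give $d_e=E[\hat\beta_e\mid\mathcal F_{e-}]\,\epsilon_e$. Thus
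$$d_e-\beta_e\tau_eZ_e=(E[\hat\beta_e\mid\mathcal F_{e-}]-\beta_e)\,\epsilon_e+\beta_e(\epsilon_e-\tau_eZ_e).$$
By Jensen's inequality, (12) and (7), this has second moment at most $C\Lambda g_e^2\min\{1,Rp(e)\}$. These terms are martingale differences with respect to the $\xi_e$, so their second moments add. Summing over the steps, with $D$ choices of column, proves (9).

Each $\beta_e$ is a combination of expectations over at most $2m$ letters, and it vanishes for $|u|>m-2$. Consequently $|(\beta_e\tau_e)'|\le Cmg_e\sqrt{Rp(e)}$. Summing the squares, and using $RD\le2N$ and (8) with $M=1$, proves (10). ∎

THEOREM 2. *Let $X(\theta,\xi)$ be generated by pattern inversion, with $\mathcal U$ the set of all words of length at most $\Lambda-2$. For all $\theta_1,\theta_2\in\Theta_0$, all $m\le\Lambda$ and all $\ell$ on $\mathcal A^m$,*
$$Var[S_\ell(X(\theta_1,\xi))-S_\ell(X(\theta_2,\xi))]\le C\max_{\theta\in\Theta_0}\big\{m^5N(\theta_1-\theta_2)^2\|\ell\|_\theta^2+\Lambda^5Q_\theta(\ell,N)\big\}.$$

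PROOF. For this choice of $\mathcal U$, the sum $\tilde S$ is $\mathcal F$-measurable. By Lemma 1, (9) and (8), $S_\ell(X(\theta,\xi))$ differs from a constant plus $G(\theta)$ by a variable with second moment at most $C\Lambda^5Q_\theta(\ell,N)$. Bound $G(\theta_1)-G(\theta_2)$ by integrating (10). ∎

**4. The KW algorithm with paired runs.** The rounding term in Theorem 2 does not decrease with $\delta$. We now replace $N$ by $N\delta$ in that term. For this purpose we stop the inversion at patterns whose counts change by a bounded amount, and we let the two runs share most of their matching.

Fix $\theta$ and $1/N\le\delta\le\Lambda^{-9}$. Put
$$M=N\delta,\qquad \mathcal U=\{u:\ p_\theta(u)\ge1/M\},\qquad \eta=\Lambda^7\delta.$$
The words in $\mathcal U$ have length $O(\log N)$. On $[\theta-\delta,\theta+\delta]$, the probability of a word of length at most $D$ varies by a factor $1+O(\Lambda\delta)$. Therefore $\|\ell\|$, $Q$ and $g_u$ vary by bounded factors, and we evaluate them at $\theta$.

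Every state satisfies $p_*/M\le p(s)<1/M$. For an arc $f=(j,s,b)$, the number $\mu(f)=Rp_\theta(sb)$ thus satisfies
$$\frac{c}{\Lambda\delta}\le\mu(f)\le\frac{C}{\Lambda\delta}. \tag{13}$$
There are at most $N^2$ arcs and steps.

*Paired pattern inversion:*

1. Perform the first stage of pattern inversion at $\theta\pm\delta$, with this $\mathcal U$ and the same $\xi_e$. Call the resulting circulations $\nu^\pm$. Let $\mathcal E$ be the event that, for every arc $f$,
$$|\nu^\pm(f)/\mu(f)-1|\le1/\Lambda,\qquad |\nu^+(f)-\nu^-(f)|\le\Lambda^5.$$
If $\mathcal E$ fails, draw independent random matchings of $\nu^+$ and $\nu^-$ and go to 4.
2. Choose an integer circulation $\nu^0$ that differs from $(1-\eta)\nu^+$ by less than 1 on each arc. Draw a random matching of $\nu^0$, called the *base matching*.
3. For each sign, extend the base matching to $\nu^\pm$, independently at each vertex. Add one new entering copy $i$ and one new leaving copy $o$ at a time. Suppose that $t$ links are present. With probability $1/(t+1)$, add the link $(i,o)$. Otherwise choose a present link $(i',o')$ uniformly, and replace it by $(i',o)$ and $(i,o')$.
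4. Place the copies in the cells and read $X^+$ and $X^-$.

The circulation $\nu^0$ exists because every real circulation can be rounded to an integer one, with each value moved to its floor or ceiling [Schrijver (2003), Chapter 11]. By (13), $\eta\nu^+(f)$ is of order $\Lambda^6$. Hence, on $\mathcal E$,
$$0\le\nu^\pm(f)-\nu^0(f)\le C\Lambda^6,\qquad 1-\frac{\nu^0(f)}{\nu^\pm(f)}\le C\eta,\qquad \frac{\nu^0(f)}{\mu(f)}=1+O(1/\Lambda). \tag{14}$$
Stage 3 is the standard incremental construction of a uniform permutation. Given the $\xi_e$, it produces a random matching of $\nu^\pm$. By Lemma 3, both runs therefore have exactly the required laws.

LEMMA 6. $P(\mathcal E^c)\le e^{-c\Lambda^2}$.

PROOF. The count $\nu^\pm(f)$ is binomial with mean $\mu(f)(1+O(\Lambda\delta))$, and $\mu(f)\ge c\Lambda^8$. The first condition in $\mathcal E$ is thus handled by Chernoff's bound.

For the second condition, let $\phi_a(z)=1\{z=a\}-r_a1\{z\ge a\}$. The functions $\phi_1,\dots,\phi_{k-1}$ form an orthogonal basis of the centered functions of one input. For a letter step, let $W_e$ be the sum of $\phi_a$ over column $j$, so that $W_e=\epsilon_e$. For a word step, let
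$$W_e=\sum_{a',b'}\phi_a(a')\phi_b(b')\,\nu_{j+1}(a'ub')=\epsilon_e+\frac{(A_e-r_a\nu_e)(B_e-r_b\nu_e)}{\nu_e}.$$
By Lemma 4 and the tail bounds in its proof, outside an event of probability $CN^3e^{-c\Lambda^2}$ we have
$$|W_e-\tau_eZ_e|\le2\Lambda^2,\qquad |Z_e|\le\Lambda \tag{15}$$
for every step and at both parameter values.

Fix an arc $f=(j,s,b)$ and put $w=sb$. Write $1\{x=w\}=\prod_i(p_{w_i}+\chi_i)$ with $\chi_i=1\{x_i=w_i\}-p_{w_i}$. Expand the product, and group the terms by the first and last positions at which a factor $\chi$ is taken. This gives
$$1\{x=w\}=p(w)+\sum_i\frac{p(w)}{p(w_i)}\chi_i+\sum_{i<i'}\frac{p(w)}{p(w_i\cdots w_{i'})}\,\chi_i\,1\{x_l=w_l\text{ for }i<l<i'\}\,\chi_{i'}.$$
Every interior factor of $w$ belongs to $\mathcal U$. Expressing the $\chi_i$ through the $\phi_a$ and summing over the $R$ paths, we obtain
$$\nu(f)=Rp(w)+\sum_e\kappa_eW_e.$$
The sum has at most $k^2\Lambda^2$ terms. Each has $p(e)\ge p(w)$, $|\kappa_e|\le Cp(w)/p(e)$ and $|\kappa_e'|\le C\Lambda p(w)/p(e)$.

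By (15), replacing $W_e$ by $\tau_eZ_e$ changes the right side by $O(\Lambda^4)$. The resulting expression is a smooth function of the parameter, with derivative at most
$$C\Lambda\mu(f)+C\Lambda^4\sqrt{\mu(f)}\le C\Lambda^4\mu(f)$$
in absolute value. Since $\delta\mu(f)\le C$, it follows that $|\nu^+(f)-\nu^-(f)|\le C\Lambda^4\le\Lambda^5$. ∎

Let $\tilde S^\pm$ and $\tilde S^0$ be the sums of $\ell$ over all windows in the extended matchings and in the base matching.

LEMMA 7. *On $\mathcal E$, the conditional variance of $\tilde S^\pm-\tilde S^0$ given the $\xi_e$ is at most $C\Lambda^{16}Q(\ell,M)$.*

PROOF. Condition on the $\xi_e$, fix the sign, and write $\nu=\nu^\pm$. The random choices made at different vertices in stages 2 and 3 are independent. By the inequality of Efron and Stein (1981), the variance is at most $\sum_vE[Var_v]$, where $Var_v$ is the variance with respect to the choices at $v$ alone.

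Fix $v=(j,s)$. Let $\pi^0$ and $\pi$ be the base and extended sets of links at $v$. For an entering copy $i$ and a leaving copy $o$, put $\gamma(i,o)=\gamma_s(x_i,y_o)$. Here $x_is$ is the word read up to $i$, and $y_o$ the word read from $o$ onward, in the extended matching. Call the copies of $\nu^0$ *old*. For old $i$ and $o$, define $\gamma^0(i,o)$ in the same way from the base matching.

Neither function depends on the choices at $v$. By Lemma 3, up to a term that does not depend on those choices,
$$\tilde S^\pm-\tilde S^0=\sum_{\pi^0}(\gamma-\gamma^0)+\Big(\sum_{\pi}\gamma-\sum_{\pi^0}\gamma\Big). \tag{16}$$

We claim that, for fixed copies $i$ and $o$,
$$E[\gamma(i,o)^2]\le Cg_s^2. \tag{17}$$
Follow $m$ links backward from $i$ and $m$ links forward from $o$. These links lie in different columns. The arcs met therefore form two independent Markov chains, each of which moves from a vertex $v'$ along an arc $f$ with probability $\nu(f)/\nu(v')$. Given the arcs, the copies met are independent and uniform.

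If $\nu$ is replaced by $\mu$, these chains describe independent inputs around an occurrence of $s$, conditioned on the arcs of $i$ and $o$. Given the occurrence of $s$, that conditioning event has probability at least $p_*^3$. The replacement changes each of at most $2\Lambda$ transition probabilities by a factor $1+O(1/\Lambda)$. This proves (17). By (14), the same bound holds for $\gamma^0$.

Now let $i$ and $o$ be old, and let $\Omega$ be the event that their paths are the same in both matchings. On $\Omega$ we have $\gamma(i,o)=\gamma^0(i,o)$. We bound the probability of $\Omega^c$ under two conditionings.

- Every link created in stage 3 has a new endpoint. Thus $\Omega$ occurs if all copies on the extended paths are old. Given the arcs of those paths, (14) shows that $\Omega^c$ has probability at most $Cm\eta$.
- Given the base matching, a base link at $v'$ survives stage 3 with probability $\nu^0(v')/\nu(v')$. So $\Omega^c$ again has conditional probability at most $Cm\eta$.

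It follows that
$$E[(\gamma-\gamma^0)(i,o)^2]\le2E[\gamma(i,o)^21_{\Omega^c}]+2E[\gamma^0(i,o)^21_{\Omega^c}]\le Cm\eta g_s^2.$$

For a uniform bijection between two sets of $t\ge2$ points, the sum of an array $d(i,o)$ over the links has variance at most $(t-1)^{-1}\sum_{i,o}d(i,o)^2$ [Hoeffding (1951)]. The first sum in (16) therefore has expected variance at most $C\nu^0(v)m\eta g_s^2\le C\Lambda^7g_s^2$.

After cancellation, the bracket in (16) has at most $3(\nu(v)-\nu^0(v))\le C\Lambda^6$ terms $\pm\gamma(i,o)$. Their indices are independent of the function $\gamma$. By (17), its second moment is at most $C\Lambda^{12}g_s^2$.

Hence $E[Var_v]\le C\Lambda^{12}g_s^2$. Every state has $Mp(s)\ge p_*$, so (8) gives $\sum_sg_s^2\le Cm^3Q(\ell,M)$. Summing over the $D$ columns completes the proof. ∎

The next theorem is our main result.

THEOREM 3. *Let $1/N\le\delta\le\Lambda^{-9}$. Paired pattern inversion produces two sequences $X^\pm$ of independent inputs with laws $p(\theta\pm\delta)$ such that, for all $m\le\Lambda$ and all $\ell$ on $\mathcal A^m$,*
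$$Var[S_\ell(X^+)-S_\ell(X^-)]\le Cm^5N\delta^2\|\ell\|_\theta^2+C\Lambda^{16}\sum_w\ell(w)^2\min\{1,N\delta\,p_\theta(w)\}.$$

PROOF. By Lemma 1 and the inequality $\|\ell\|^2\le Q(\ell,M)$, it suffices to bound $Var[\tilde S^+-\tilde S^-]$. We split this variance by conditioning on the $\xi_e$.

The conditional mean of $\tilde S^\pm$ is the variable $E[\tilde S\mid\mathcal F]$ of Lemma 5, taken at $\theta\pm\delta$. Since $Mp(u)\ge1$ on $\mathcal U$, (8) bounds the right side of (9) by $C\Lambda^5Q(\ell,M)$. Together with (10), this shows that the conditional mean of $\tilde S^+-\tilde S^-$ has variance at most $Cm^5N\delta^2\|\ell\|^2+C\Lambda^5Q(\ell,M)$.

On $\mathcal E$, the conditional variance is at most $C\Lambda^{16}Q(\ell,M)$ by Lemma 7. Off $\mathcal E$ we use
$$|\tilde S^\pm|\le2N\max|\ell|\le2Np_*^{-\Lambda/2}\|\ell\|.$$
By Lemma 6, this event contributes at most $CN^2p_*^{-\Lambda}e^{-c\Lambda^2}\|\ell\|^2\le C\|\ell\|^2$. ∎

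THEOREM 4. *Assume (A1)-(A3), and choose $\alpha$ and $N_n$ as in Theorem 1.*

*(i) Under paired pattern inversion, (3) holds for $1/N\le\delta\le\Lambda^{-9}$. With $\delta_n=N_n^{-(2-q)/(6-q)}$, the RMSE of $\theta_n$ is $O(T^{-1/2})$ if $q<2/3$, and $O(T^{-(4-2q)/(6-q)}\log^{18}T)$ otherwise.*

*(ii) Under the generator of Theorem 2, $Var[h]\le C(N^{-1}+\Lambda^7N^{q-2}\delta^{-2})$ for all $\delta$. With $\delta_n=N_n^{-(2-q)/6}$, the RMSE is $O(T^{-1/2})$ if $q<1/2$, and $O(T^{-(2-q)/3}\log^7T)$ otherwise.*

PROOF. Add the standard deviations of $S_{\ell_m}(X^+)-S_{\ell_m}(X^-)$ over $m$. By Theorem 3 and (5), the terms with $m\le\Lambda$ contribute at most $C\sqrt N\delta+C\Lambda^9(N\delta)^{q/2}$. The others contribute at most $CN\sum_{m>\Lambda}(1-p_*)^{(1-q)m/2}=o(1)$. Dividing by $2N\delta$ and squaring gives (3).

With the stated $\delta$, (6) shows that the RMSE of $h$ is at most $C(N^{-1/2}+\Lambda^9N^{-(4-2q)/(6-q)})$. The exponent $(4-2q)/(6-q)$ exceeds $1/2$ exactly when $q<2/3$. Theorem 1 now proves (i). The same argument, with Theorem 2 in place of Theorem 3, proves (ii). ∎

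The exponent in (i) exceeds $2/5$ for every $q<1$. Part (ii) shows that $\limsup_NN\,Var[h]$ is bounded uniformly in $\delta$, as it would be for smooth sample paths.

**5. Lower bounds.** Fix $\theta\in\Theta$ with $p'(\theta)\neq0$, and a letter $a$ with $p_a'(\theta)>0$. Constants may now depend on $\theta$. We use the fact that an integer-valued variable $\Delta$ satisfies $E[\Delta^2]\ge|E[\Delta]|$, and hence
$$Var[\Delta]\ge|E[\Delta]|/2\quad\text{whenever }|E[\Delta]|\le1/2. \tag{18}$$

Call a coupling *nonanticipating* if, given the past of both runs, $X_t^\pm$ has law $p(\theta\pm\delta)$. Inversion, rejection and composition are of this kind when they are applied to one input at a time with new random numbers.

THEOREM 5. *Let the output be the indicator that the current input equals $a$. For all small $\delta$, every nonanticipating coupling has $Var[h]\ge c/(N\delta)$.*

PROOF. Given the past, $1\{X_t^+=a\}-1\{X_t^-=a\}$ is an integer with mean $p_a(\theta+\delta)-p_a(\theta-\delta)$. After centering, these variables are martingale differences. By (18), each has variance at least $c\delta$. ∎

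We now allow arbitrary couplings. Fix $q\in(0,1)$ and define $\rho<1$ by $\rho^2\sum_bp_b(\theta)^q=1$. Let $\mathcal L$ be the class of systems with $|\ell_m|\le\rho^m$ for all $m$. Its members have bounded outputs and satisfy the inequality of (A2) at $\theta$ with $C_0=1$. This is enough for (3) at $\theta$, because $\|\ell_m\|_{\theta\pm\delta}\le e^{Cm\delta}\|\ell_m\|_\theta$.

THEOREM 6. *For $0<\delta\le1/\Lambda$ and every coupling, some system in $\mathcal L$ has*
$$Var[h]\ge c\Big(\frac1N+\frac{\min\{(N\delta)^{-1},(N\delta)^{q-2}\}}{\log N}\Big).$$

PROOF. It suffices to obtain each of the two terms from some system.

For the first term, suppose that $p_a(\theta)\ne1/2$. Take $\ell_1$ to be $\rho$ times the indicator of $a$, and all other $\ell_m$ zero. The variance of $NL_N$ is $\rho^2Np_a(1-p_a)$. If $p_a(\theta)=1/2$, take instead $\ell_2$ to be $\rho^2$ times the indicator of $aa$. The variance is then
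$$\rho^4\big[(N-1)(p_a^2-p_a^4)+2(N-2)(p_a^3-p_a^4)\big],$$
whose derivative in $p_a$ at $1/2$ is $\rho^4(N-3/2)$. In either case, the standard deviations of $NL_N$ at $\theta\pm\delta$ differ by at least $c\sqrt N\delta$. The standard deviation of a difference is at least the difference of the standard deviations, so $Var[h]\ge c/N$.

For the second term, put $M=C_1\max\{1,N\delta\}\log N$, with $C_1$ a large constant. Consider the states $s$ of the set $\{u:p_\theta(u)\ge1/M\}$. They have length $O(\log N)$ and probability between $p_*/M$ and $1/M$.

Let $\Psi(w)=\log(p_{\theta+\delta}(w)/p_{\theta-\delta}(w))$, and choose a letter $b$ with $p_b'(\theta)<0$. Then $\Psi(as)-\Psi(bs)\ge c\delta$. Therefore one of the words $as$ and $bs$, say $w_s$, satisfies
$$c\delta\le|\Psi(w_s)|\le C\delta\log N.$$
Let $\Delta_s$ be the number of occurrences of $w_s$ in $X^+$ minus the number in $X^-$. Then $|E[\Delta_s]|$ is of the order of $N|\Psi(w_s)|/M$. For $C_1$ large, it lies between $c\min\{1,N\delta\}/\log N$ and $1/2$. By (18),
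$$Var[\Delta_s]\ge c\min\{1,N\delta\}/\log N.$$

Define a system in $\mathcal L$ by $\ell_{|w_s|}(w_s)=\pm\rho^{|w_s|}$, with independent fair signs, and let the $\ell_m$ vanish at all other words. Averaged over the signs, the variance of $NL_N(X^+)-NL_N(X^-)$ equals $\sum_s\rho^{2|s|+2}Var[\Delta_s]$.

The numbers $\rho^2p_b^q$, $b\in\mathcal A$, form a probability vector, and every long word has exactly one state as a suffix. Hence
$$1=\sum_s\rho^{2|s|}p(s)^q\le M^{-q}\sum_s\rho^{2|s|}.$$
The averaged variance is thus at least $cM^q\min\{1,N\delta\}/\log N$, and some choice of signs attains this bound. Dividing by $(2N\delta)^2$ gives the second term. ∎

COROLLARY 1. *There is a $\delta_0>0$ such that, for every $\delta\le\delta_0$ and every coupling, some system in $\mathcal L$ has*
$$E[(h-J'(\theta))^2]\ge c\big(N^{-1}+N^{-2(4-2q)/(6-q)}/\log N\big).$$

PROOF. The proof of the bound $c/N$ in Theorem 6 needs only $\delta\le\delta_0$. For $\delta\le N^{-(2-q)/(6-q)}$, the other term follows from Theorem 6.

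For larger $\delta$ we use the bias. The third derivative of $(p_a(\cdot)-p_a(\theta))^3$ at $\theta$ is $6p_a'(\theta)^3\ne0$. Hence $p_a^m$ has a nonzero third derivative at $\theta$ for some $m\le3$. Take $\ell_m$ to be $\rho^m$ times the indicator of $a\cdots a$, and the other components zero. The absolute bias is then at least $c\delta^2-C/N$, which is of order $\delta^2$ in this range. ∎

Thus the error of $h$ on which Theorem 4(i) rests cannot be improved, apart from logarithms, by any choice of $\delta$ and of the coupling. This is a statement about the finite difference (2), not about all optimization methods. It does not cover likelihood ratio estimators formed from the individual outputs [Glynn (1990)], or methods that give up the independence of the inputs [e.g. L'Ecuyer et al. (2008)].

**6. Applications.** Theorem 4 requires only an upper bound on the memory exponent. We give two examples, in each of which (A1) and (A3) are assumed.

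EXAMPLE 1. UNIFORMLY FADING MEMORY. Suppose that $|\ell_m|\le C\rho^m$ with $\rho<1$. The KW algorithm attains the rate $T^{-1/2}$ if
$$\rho^2\sum_ap_a(\theta)^{2/3}<1\quad\text{on }\Theta_0.$$
Suppose that the reverse strict inequality holds at a point where $p'\neq0$. Then Corollary 1 shows that no coupling makes $h$ accurate to order $N^{-1/2}$ there for all such systems. For a fair binary input the threshold is $\rho=2^{-1/6}\approx0.89$.

EXAMPLE 2. THE GI/G/1 QUEUE. Suppose that interarrival and service times take finitely many values, and that the service distribution is a mixture whose weights depend on $\theta$. This is a discrete version of the example in Dai (2015). A letter $a$ records one service time and the next interarrival time. Let $\omega(a)$ be the first minus the second.

The waiting time $Y(w_1\cdots w_m)$ is the largest sum of $\omega$ over a suffix of the word, the empty suffix included. It follows that $\ell_m$ is bounded, and that it vanishes unless $\omega(w_1)+\dots+\omega(w_m)>0$. For every $t\ge0$, therefore,
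$$\sum_w\ell_m(w)^2p(w)^q\le C\Big(\sum_ap_a^qe^{t\omega(a)}\Big)^m.$$
If the queue is stable on $\Theta_0$, the bracket is below 1 throughout $\Theta_0$ for $q=1$ and some small $t>0$. It remains so for some $q<1$. Hence the rate is polynomially faster than $T^{-2/5}$ for every stable queue of this kind.

For instance, let $\omega=\pm1$, and let $p<1/2$ be the largest probability of $+1$ on $\Theta_0$. Minimizing over $t$ gives
$$q=\frac{\log4}{\log(1/(p(1-p)))}.$$
The rate is $T^{-1/2}$ when $p(1-p)<1/8$, and it is faster than $T^{-0.45}$ when $p=1/4$.

**7. Summary.** We have determined, up to logarithms, the smallest variance that a coupling of two exact runs can guarantee for the finite difference of a long-run average with discrete inputs. Table I collects the results for memory exponent $q$ and $N\delta\ge1$, with logarithmic factors omitted.

Table I. Variance of $h$ and rates of convergence for the KW algorithm

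| coupling | $Var[h]$ | rate |
|---|---|---|
| independent runs | $N^{-1}\delta^{-2}$ | $T^{-1/3}$ |
| CRN, one input at a time | $(N\delta)^{-1}$ | $T^{-2/5}$ |
| pattern inversion | $N^{-1}+N^{q-2}\delta^{-2}$ | $T^{-\min\{1/2,\,(2-q)/3\}}$ |
| paired pattern inversion | $N^{-1}+(N\delta)^{q-2}$ | $T^{-\min\{1/2,\,(4-2q)/(6-q)\}}$ |

In the worst case, the variance in the second row is optimal among nonanticipating couplings, and that in the last row is optimal among all couplings. The term $N^{-1}$ is present because the two outputs have different variances. The term $(N\delta)^{q-2}$ is present because pattern counts are integers.

The results are asymptotic, and we have not tried to reduce the powers of the logarithm. They use the finiteness of the alphabet, and they do not cover inputs that have both discrete and continuous components.

**REFERENCES**

1. D.F. Anderson, *An efficient finite difference method for parameter sensitivities of continuous time Markov chains,* SIAM Journal on Numerical Analysis, 50 (2012), pp. 2237-2258.
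2. D.F. Anderson and J. Ma, *A general-purpose multi-path stacked coupling for stochastic reaction networks,* arXiv:2608.22627, 2026.
3. I. Berkes, W. Liu, and W.B. Wu, *Komlós-Major-Tusnády approximation under dependence,* Annals of Probability, 42 (2014), pp. 794-817.
4. S. Cambanis, G. Simons, and W. Stout, *Inequalities for $Ek(X,Y)$ when the marginals are fixed,* Z. Wahrsch. Verw. Gebiete, 36 (1976), pp. 285-294.
5. H. Cao, J.-Q. Hu, M. Hu, and Q. Wang, *Beyond classical minimax rates: quantum sampling in gradient-based simulation optimization,* arXiv:2611.32004, 2026.
6. L. Dai, *Convergence rates of finite difference stochastic approximation algorithms,* arXiv preprint, June 2015.
7. S. Darshan, A. Eberle, and G. Stoltz, *Sticky coupling as a control variate for sensitivity analysis,* arXiv:2409.15500, 2024.
8. B. Efron and C. Stein, *The jackknife estimate of variance,* Annals of Statistics, 9 (1981), pp. 586-596.
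9. P. Glasserman and D. Yao, *Some guidelines and guarantees for common random numbers,* Management Science, 38 (1992), pp. 884-908.
10. P.W. Glynn, *Optimization of stochastic systems via simulation,* Proceedings of the 1989 Winter Simulation Conference, pp. 90-105.
11. P.W. Glynn, *Likelihood ratio gradient estimation for stochastic systems,* Communications of the ACM, 33 (1990), pp. 75-84.
12. W. Hoeffding, *A combinatorial central limit theorem,* Annals of Mathematical Statistics, 22 (1951), pp. 558-566.
13. D. Kandel, Y. Matias, R. Unger, and P. Winkler, *Shuffling biological sequences,* Discrete Applied Mathematics, 71 (1996), pp. 171-185.
14. J. Kiefer and J. Wolfowitz, *Stochastic estimation of the maximum of a regression function,* Annals of Mathematical Statistics, 23 (1952), pp. 462-466.
15. J. Komlós, P. Major, and G. Tusnády, *An approximation of partial sums of independent RV's, and the sample DF. I,* Z. Wahrsch. Verw. Gebiete, 32 (1975), pp. 111-131.
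16. P. L'Ecuyer, C. Lécot, and B. Tuffin, *A randomized quasi-Monte Carlo simulation method for Markov chains,* Operations Research, 56 (2008), pp. 958-975.
17. P. L'Ecuyer and G. Perron, *On the convergence rates of IPA and FDC derivative estimators,* Operations Research, 42 (1994), pp. 643-656.
18. P. L'Ecuyer and G. Yin, *Budget-dependent convergence rate of stochastic approximation,* SIAM Journal on Optimization, 8 (1998), pp. 217-247.
19. A.I. Sakhanenko, *Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed* (in Russian), Trudy Inst. Mat. SO AN SSSR, 3 (1984), pp. 4-49.
20. A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency,* Springer, Berlin, 2003.
21. V.A. Vatutin and V.G. Mikhailov, *Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles,* Theory of Probability and Its Applications, 27 (1982), pp. 734-743.
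22. P. Whittle, *Some distribution and moment formulae for the Markov chain,* Journal of the Royal Statistical Society B, 17 (1955), pp. 235-242.
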